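\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{setting}[theorem]{Setting}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textnormal{(\roman*)}}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\fh}{\mathfrak h}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\id}{id}

\title{Loss landscapes of shallow polynomial networks:\\
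Classification of critical points for affine targets,\\
all activation degrees, and all input distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We classify the critical points of the squared loss of shallow networks with scalar input, activation $x^d$, and a non-constant affine target. The classification covers every degree $d\ge2$, every width, and every non-degenerate input distribution with a finite moment of order $2d$, including empirical ones. It extends the known classifications for $d=2,3$ and uniform inputs, and it settles the question left open by Ibragimov, Mukhammadiev, and Salimova. Our first main result concerns more general targets. If the target is a polynomial of degree $m$ plus a network with $n$ neurons, then a critical point with positive loss has at most $m+n$ distinct pivots, whatever the degree and the width. We also determine the optimal bound for the pivots of visible neurons. Our second main result is the classification for affine targets. For even $d$ there are no non-global local minimizers. For odd $d$ all critical points with positive loss, and their types, are determined by one rational function of one variable and a sign condition. Our third main result evaluates this description. For every odd $d$ and uniform or Gaussian inputs there are exactly three non-constant critical realizations with positive loss, and exactly one of them belongs to local minimizers. For suitable finitely supported distributions, the number of locally minimal realizations tends to infinity with $d$.
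\end{abstract}

\tableofcontents

\section{Introduction}

Gradient methods for training a neural network can slow down or stop near any critical point of the loss. One would therefore like to know all critical points, and which of them are local minimizers. Such complete descriptions are available for very few nonlinear models. Shallow polynomial neural networks (PNNs), whose activation is a monomial $x^d$, are natural candidates, since their loss is a polynomial in the parameters.

Several general features of PNN landscapes are known. Wide PNNs have no spurious valleys \cite{VBB}, but they can have non-global local minimizers \cite{ABKPT}. At width two, local minimizers with proportional neurons occur for an open set of targets \cite[Example~3.7]{GKM}. For smooth activations, the effect of duplicating a neuron on a given critical point is studied in \cite{FA,DLS}. These results do not list the critical points of a given target when $d\ge3$.

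For scalar inputs, affine targets, and the uniform distribution on an interval, Cheridito, Jentzen, and Rossmannek \cite{CJR} obtained such a list for ReLU, leaky ReLU, and $d=2$. Ibragimov, Mukhammadiev, and Salimova \cite[Theorem~1.2]{IMS} obtained it for $d=3$. Non-global local minimizers are absent for $d=2$ and present at every width for $d=3$. The case of general odd and even degrees is left open in \cite[Remark~5.20]{IMS}.

The obstacle is the following. For $d\le3$, the first-order conditions at two distinct pivots make the residual orthogonal to all polynomials of degree at most $d$. For large $d$, this dimension count leaves room for critical points with about $d/2$ distinct pivots. In this work we exclude them by counting real zeros instead of dimensions. The argument uses nothing about the input distribution except that it is a positive measure.

All results are stated in the following framework. The terminology is that of \cite{IMS}.

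\begin{setting}[Shallow PNNs]\label{set}
Let $d,\fh\in\N$ with $d\ge2$. Let $X$ be a real random variable with law $\mu$ such that $\E X^{2d}<\infty$ and $\Var X>0$. Let $f$ be a polynomial of degree at most $d$. For $\theta=((w_i,b_i,v_i)_{i=1}^{\fh},c)\in\R^{3\fh+1}$ let
\[
\cN^\theta(x)=c+\sum_{i=1}^{\fh}v_i(w_ix+b_i)^d,
\qquad
\cL(\theta)=\int|\cN^\theta-f|^2\,\mathrm d\mu .
\]
Neuron $i$ is \emph{active} if $w_i\ne0$ and \emph{visible} if $v_i\ne0$. Its \emph{slope} is $v_iw_i^d$. If it is active, its \emph{pivot} is $-b_i/w_i$. Let $\Pi^\theta$ be the set of all pivots, and let $\Pi_*^\theta\subseteq\Pi^\theta$ be the set of pivots of visible neurons.
\end{setting}

The loss in \cite{CJR,IMS} is a constant multiple of $\cL$ with $\mu$ uniform on an interval.

\subsection{First main result: A sharp bound on the number of pivots}

For $m,n\in\N_0$ with $m\le d$, let $\cT_{m,n}$ be the set of functions
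\[
P(x)+\sum_{l=1}^n\alpha_l(x-q_l)^d,\qquad \deg P\le m,\quad \alpha_l,q_l\in\R .
\]
Thus $\cT_{1,0}$ consists of the affine targets, and $\cT_{0,n}$ consists of the teacher networks of width $n$.

\begin{theorem}\label{thm:pivots}
Assume Setting~\ref{set}, and let $m,n\in\N_0$ satisfy $m\le d$ and $m+n\ge1$. Let $\chi=1$ if $d$ is even and $\chi=0$ if $d$ is odd, and put
\[
K=\min\{m+n-\chi,\ \lfloor (d-1)/2\rfloor\}.
\]
\begin{enumerate}
\item If $f\in\cT_{m,n}$, then every critical point $\theta$ with $\cL(\theta)>0$ satisfies $\#\Pi^\theta\le m+n$ and $\#\Pi_*^\theta\le K$.
\item If $\#\supp\mu>d$ and $\fh\ge K$, then for some target in $\cT_{m,n}$ there is a critical point $\theta$ with $\cL(\theta)>0$ and $\#\Pi_*^\theta=K$.
\end{enumerate}
\end{theorem}

The closest earlier bound for PNNs is due to Arjevani, Bruna, Kileel, Polak, and Trager \cite[Section~2.1]{ABKPT}. They observe that visible neurons are double zeros of a binary form, which gives the bound $\lfloor d/2\rfloor$ in their model. This accounts for the second entry of $K$. The new point is the first entry, which does not grow with $d$. For planar ReLU networks with Gaussian inputs and positive outer weights, a bound by twice the teacher width is proved in \cite{ZGBL}.

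\subsection{Second main result: Classification of critical points for all degrees}

Let $f$ be affine with $f'(0)\ne0$, and put
\[
C(t)=\Cov(X,(X-t)^d),\quad V(t)=\Var((X-t)^d),\quad
\eta^\theta=\#\{i\colon f'(0)v_iw_i\ge0\}.
\]
By Lemma~\ref{lem:profile}, $C$ has exactly one real zero if $d$ is even, and $C,V>0$ if $d$ is odd. For odd $d$, the best approximation of $f$ by one neuron with pivot $t$, and its loss, are
\begin{equation}\label{eq:g}
\begin{split}
g_t(x)&=\E f(X)+f'(0)\frac{C(t)}{V(t)}\bigl[(x-t)^d-\E(X-t)^d\bigr],\\
\ell(t)&=f'(0)^2\Bigl[\Var X-\frac{C(t)^2}{V(t)}\Bigr].
\end{split}
\end{equation}
Let $\cZ=\{t\in\R\colon \ell'(t)=0<\ell(t)\}$. We say that $\theta$ is
\begin{itemize}
\item \emph{of constant type} if $c=\E f(X)$, if $v_iw_i=v_ib_i=0$ for all $i$, and if $C$ vanishes on $\Pi^\theta$;
\item \emph{of type $t$} (for odd $d$ and $t\in\cZ$) if $\cN^\theta=g_t$, if $\Pi^\theta=\{t\}$, and if $v_ib_i=0$ whenever $w_i=0$.
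\end{itemize}

\begin{theorem}\label{thm:class}
Assume Setting~\ref{set} with $f$ affine and $f'(0)\ne0$.
\begin{enumerate}
\item $\cL$ has no local maximum points, and $\inf\cL=0$.
\item Every critical point with $\#\Pi^\theta\ge2$ is a global minimum point. If $\#\supp\mu>d$, then the following are equivalent: $\theta$ is a global minimum point; $\theta$ is critical and $\#\Pi^\theta\ge2$; $\theta$ is critical and $\#\Pi_*^\theta\ge d$.
\item If $d$ is even, then every local minimum point is global. The saddle points are exactly the points of constant type.
\item If $d$ is odd, then $\#\cZ\le3d-6$. A point $\theta$ is a non-global local minimum point if and only if $\eta^\theta=1$ and $\cN^\theta=g_t$ for some $t\in\cZ$ which is a local minimum point of $\ell$.
\item If $d$ is odd, then the saddle points are exactly the points of constant type and those points of type $t\in\cZ$ for which $\eta^\theta>1$ or $t$ is not a local minimum point of $\ell$.
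\end{enumerate}
\end{theorem}

No genericity is assumed, and degenerate critical points of $\ell$ are included. In particular, for even $d$ the empirical loss has no non-global local minimizer, at any width and for any sample with at least two distinct inputs.

\subsection{Third main result: The number of critical realizations for odd degrees}

For odd $d$ it remains to determine $\cZ$ and the local minimum points of $\ell$.

\begin{theorem}\label{thm:count}
Let $f$ be affine with $f'(0)\ne0$.
\begin{enumerate}
\item Let $d\ge3$ be odd, and let $\mu$ be uniform on an interval or Gaussian, with mean $\xi$. Then $\cZ=\{\xi-\tau,\xi,\xi+\tau\}$ for some $\tau>0$, and $\xi$ is the only local minimum point of $\ell$. Hence $\theta$ is a non-global local minimum point if and only if $\eta^\theta=1$ and $\cN^\theta=g_\xi$. If $\mu$ is uniform on $[\xi-\sigma,\xi+\sigma]$, then
\[
g_\xi(x)=f(\xi)+\frac{(2d+1)f'(0)}{(d+2)\sigma^{d-1}}(x-\xi)^d,
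\qquad
\ell(\xi)=\frac{f'(0)^2\sigma^2}{3}\Bigl(\frac{d-1}{d+2}\Bigr)^2 ,
\]
and $\tau=\sigma(z_*-1)/(z_*+1)$, where $z_*$ is the unique zero in $(1,\infty)$ of the polynomial \eqref{eq:W}.
\item Let $M\in\N$. For every sufficiently large odd $d$ there is a finitely supported $\mu$ such that, at every width, the non-global local minimum points have at least $M$ distinct realizations.
\end{enumerate}
\end{theorem}

For $d=3$ and uniform $\mu$ one has $\tau=\sigma/\sqrt7$, and Theorems~\ref{thm:class} and~\ref{thm:count} reduce to \cite[Theorem~1.2]{IMS}.

\subsection{Structure of the article}

Section~\ref{sec:grad} expresses the gradient through a binary form. Section~\ref{sec:pivots} counts the real zeros of this form and proves Theorem~\ref{thm:pivots}. For affine targets, Section~\ref{sec:det} finds the critical points, and Section~\ref{sec:class} decides their types and proves Theorem~\ref{thm:class}. Section~\ref{sec:count} proves Theorem~\ref{thm:count}.

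\subsection{Notation}

We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the inner product and norm of $L^2(\mu)$. A saddle point is a critical point which is not a local extremum point. The space of real polynomials of degree at most $j$ is $\cP_j$, and $\cF_j$ is the space of real binary forms of degree $j$. For $r\in\cP_d$ let $\hat r(x,y)=y^dr(x/y)\in\cF_d$. For $u\in\R^2$, $\partial_u$ is the directional derivative and $L_u\in\cF_1$ is the linear form with coefficient vector $u$.

For $0\ne F\in\cF_j$, let $Z_0(F)$ be the number of distinct zeros of $F$ on the real projective line, and let $Z(F)$ be their number with multiplicity. Non-real zeros come in pairs, so
\begin{equation}\label{eq:parity}
Z(F)\le j\qquad\text{and}\qquad Z(F)\equiv j\pmod 2 .
\end{equation}
We also use that $j+1$ or fewer powers $(x-p)^j$ with distinct $p$ are linearly independent, by the Vandermonde determinant.

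\section{The gradient of the loss function as a binary form}\label{sec:grad}

In this section we encode the first-order conditions as zeros of one binary form, as in \cite{ABKPT}. For $r\in\cP_d$ define $R_r\in\cF_d$ by
\begin{equation}\label{eq:R}
R_r(w,b)=\int(wx+b)^d\,r(x)\,\mu(\mathrm dx)=\sum_{j=0}^d\binom dj\ip{x^j}{r}\,w^jb^{d-j}.
\end{equation}

\begin{lemma}[First-order conditions]\label{lem:grad}
Assume Setting~\ref{set}, and let $r=f-\cN^\theta$. For all $\theta'$ we have
\begin{equation}\label{eq:diff}
\cL(\theta')-\cL(\theta)=-2\ip{r}{\cN^{\theta'}-\cN^\theta}+\|\cN^{\theta'}-\cN^\theta\|^2 .
\end{equation}
The point $\theta$ is critical if and only if
\begin{equation}\label{eq:crit}
R_r(0,1)=0,\qquad R_r(w_i,b_i)=0,\qquad v_i\nabla R_r(w_i,b_i)=0\qquad(1\le i\le\fh).
\end{equation}
Moreover, $\cL$ has no local maximum points.
\end{lemma}

\begin{proof}
Expanding the square gives \eqref{eq:diff}. Hence the three expressions in \eqref{eq:crit} are $-\frac12$ times the derivatives of $\cL$ with respect to $c$, $v_i$, and $(w_i,b_i)$. The last claim follows from $\partial_c^2\cL=2$.
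\end{proof}

\section{The number of pivots at critical points}\label{sec:pivots}

By \eqref{eq:crit}, each visible pivot contributes at least two real zeros to $R_r$. We show that it raises an upper bound for the number of these zeros by only one.

The tools are classical. Lemma~\ref{lem:sylv} is a variant of Sylvester's rule of signs (see \cite[Section~3]{Rez}), and Lemma~\ref{lem:vd} is a projective form of the variation diminishing property (see \cite{Kar}). We prove both in the form needed. Comparing the zeros of an error function with the dimension of a tangent space is also a standard idea in the theory of exponential sums and $\gamma$-polynomials \cite{Bra}.

\subsection{Real zeros of binary forms}

\begin{lemma}[Rolle]\label{lem:rolle}
Let $u\in\R^2\setminus\{0\}$ and $0\ne F\in\cF_j$. The kernel of $\partial_u$ on $\cF_j$ is one-dimensional. If $\partial_uF=0$, then $Z_0(F)\le1$. Otherwise
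\[
Z(F)\le Z(\partial_uF)+1\qquad\text{and}\qquad Z_0(F)\le Z_0(\partial_uF)+1 .
\]
\end{lemma}

\begin{proof}
After a linear change of variables, $u=(1,0)$. The kernel is then spanned by $y^j$. If $\partial_uF\ne0$, then $p=F(\cdot,1)$ is not constant, and $F$ and $\partial_uF$ vanish at $[1:0]$ to the same order $j-\deg p$. Their other zeros are those of $p$ and $p'$, to which Rolle's theorem applies.
\end{proof}

\begin{lemma}[Zeros of short sums]\label{lem:sylv}
If $0\ne r\in\cT_{m,k}$, then $Z_0(\hat r)\le m+k+1$.
\end{lemma}

\begin{proof}
Let $q_1,\dots,q_k$ be the shifts in $r$. The operator $\partial_{(q,1)}$ annihilates $(x-qy)^d$, and $\partial_{(1,0)}^{m+1}$ annihilates $\hat P$ for $P\in\cP_m$. Hence
\[
\partial_{(1,0)}^{m+1}\partial_{(q_1,1)}\cdots\partial_{(q_k,1)}\hat r=0 .
\]
Apply these $m+k+1$ derivatives one at a time. The last non-zero form is reached after at most $m+k$ steps. By Lemma~\ref{lem:rolle} it has at most one zero, and each step has lowered $Z_0$ by at most one.
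\end{proof}

\begin{lemma}[Variation diminishing]\label{lem:vd}
Assume Setting~\ref{set}, and let $r\in\cP_d$ satisfy $\ip1r=0<\|r\|$. Then $R_r\ne0$ and $Z(R_r)\le Z_0(\hat r)$.
\end{lemma}

\begin{proof}
Let $L_{u_1},\dots,L_{u_s}$ be linear factors of $\hat r$, one for each real projective zero of odd multiplicity. Then $s\le Z_0(\hat r)$, and $d-s$ is even and non-negative by \eqref{eq:parity}. The polynomial $q(x)=r(x)\prod_{j=1}^sL_{u_j}(x,1)$ has the same real zeros as $r$, all of even multiplicity. So $q$ does not change sign. We have
\[
\partial_{u_1}\cdots\partial_{u_s}R_r(w,b)=\frac{d!}{(d-s)!}\int(wx+b)^{d-s}q(x)\,\mu(\mathrm dx).
\]
The sets $\{r>0\}$ and $\{r<0\}$ both have positive measure, so the measure $|q|\mu$ is not concentrated at one point. Therefore the right-hand side is non-zero for every $(w,b)\ne0$. Applying Lemma~\ref{lem:rolle} $s$ times gives $Z(R_r)\le s$.
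\end{proof}

\subsection{The upper bound}

\begin{proof}[Proof of Theorem~\ref{thm:pivots}(i)]
Let $k=\#\Pi_*^\theta$. Merging neurons with equal pivots shows that $r=f-\cN^\theta$ lies in $\cT_{m,n+k}$. By \eqref{eq:crit}, $\ip1r=0$, and $R_r$ vanishes at $[0:1]$ and at $[1:-p]$ for all $p\in\Pi^\theta$. For $p\in\Pi_*^\theta$ the zero is at least double. Lemmas~\ref{lem:sylv} and~\ref{lem:vd} give
\[
1+k+\#\Pi^\theta\le Z(R_r)\le m+n+k+1 .
\]
Hence $\#\Pi^\theta\le m+n$. Also $Z(R_r)\ge2k+1$, which \eqref{eq:parity} improves to $Z(R_r)\ge2k+1+\chi$. Thus $k\le m+n-\chi$ and $2k+1\le d$.
\end{proof}

\subsection{Sharpness for every input distribution}

\begin{proof}[Proof of Theorem~\ref{thm:pivots}(ii)]
If $K=0$, take a non-constant $f\in\cT_{m,n}$, let $c=\E f(X)$, and set all other parameters to zero. Now let $k=K\ge1$. After decreasing $m$ and $n$ we may assume that $m+n=k+\chi$. Note that $2k+1+\chi\le d$.

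Since $\#\supp\mu>d$, formula \eqref{eq:R} shows that $r\mapsto R_r$ is an isomorphism $\cP_d\to\cF_d$. For $u=(u_1,\dots,u_{k+n})\in(\R^2\setminus\{0\})^{k+n}$ define a linear map $\Phi_u\colon\cF_{d-2k-1}\to\cF_{d-2k-1-\chi}$ by
\begin{equation}\label{eq:Phi}
\Phi_u(F)=\partial_{(1,0)}^{m+1}\partial_{u_1}\cdots\partial_{u_{k+n}}\hat r,
\qquad\text{where}\qquad
R_r=w\,L_{u_1}^2\cdots L_{u_k}^2\,F .
\end{equation}
We claim that $\Phi_u$ has a non-trivial kernel for some $u_j=(p_j,1)$ with distinct $p_j$. For even $d$, any such choice works by comparison of dimensions.

For odd $d$, the map $\Phi_u$ is an endomorphism of a space of dimension $d-2k$. Its determinant is a polynomial in $u$, homogeneous in each $u_j$, and of odd degree $3(d-2k)$ in $u_1$. Suppose that all $u_j$ equal $(1,0)$ and that $\Phi_u(F)=0$. Then $r\in\cP_{2k}$, and $w^{2k+1}$ divides $R_r$. The latter means $r\perp\cP_{2k}$, so $r=0$ and $F=0$. Hence there is a neighborhood $U$ of $(1,0)$ such that $\det\Phi_u\ne0$ whenever all $u_j$ lie in $U$.

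Fix $u_2,\dots,u_{k+n}\in U$, pairwise non-parallel and not parallel to $(1,0)$. A continuous odd function on $\R^2\setminus\{0\}$ has a zero, so $\det\Phi_u=0$ for some $u_1\ne0$. By homogeneity, $u_1$ is not parallel to any vector in $U$. Rescaling the $u_j$ proves the claim.

Take $0\ne F\in\ker\Phi_u$ and the corresponding $r\ne0$. By Lemma~\ref{lem:rolle}, the differential operator in \eqref{eq:Phi} has a kernel of dimension at most $m+1+k+n$. This kernel contains the homogenizations of $1,\dots,x^m$ and of the $(x-p_j)^d$. These are linearly independent, as one sees by differentiating $m+1$ times and using $k+n\le d-m$. Therefore
\[
r=f-\sum_{j=1}^ka_j(x-p_j)^d\qquad\text{for some }f\in\cT_{m,n}\text{ and }a_j\in\R .
\]
Let $(w_j,b_j,v_j)=(1,-p_j,a_j)$ for $j\le k$, and let all other parameters be zero. This point has loss $\|r\|^2>0$, and it is critical by \eqref{eq:crit} and \eqref{eq:Phi}. Finally, \eqref{eq:parity}, \eqref{eq:Phi}, and Lemmas~\ref{lem:sylv} and~\ref{lem:vd} give
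\[
2k+1+\chi\le Z(R_r)\le m+n+1+\#\{j\colon a_j\ne0\}.
\]
Since $m+n=k+\chi$, all $a_j$ are non-zero.
\end{proof}

\section{Determination of critical points for affine targets}\label{sec:det}

For affine targets, Theorem~\ref{thm:pivots} leaves at most one pivot. In this section we first study the one-neuron loss $\ell$ and the neurons with zero slope. We then list all critical points with positive loss in Proposition~\ref{prop:crit}.

The affine bijection $v_i\mapsto v_i/f'(0)$, $c\mapsto(c-f(0))/f'(0)$ replaces $f$ by $\id$ and divides $\cL$ and $\ell$ by $f'(0)^2$. It preserves pivots, types, $\eta^\theta$, and $\cZ$. \emph{From now on we therefore assume Setting~\ref{set} with $f=\id$.}

\subsection{The loss of a single neuron}

\begin{lemma}\label{lem:profile}
If $d$ is even, then $C$ has exactly one real zero. If $d$ is odd, then $C,V>0$, $\ell(t)\to0$ as $|t|\to\infty$, $\#\cZ\le3d-6$, and
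\begin{equation}\label{eq:ellprime}
\ell'(t)=2d\,\frac{C(t)}{V(t)}\,\ip{f-g_t}{(x-t)^{d-1}} .
\end{equation}
\end{lemma}

\begin{proof}
For odd $j$ the function $(x-t)^j$ is strictly increasing, so $\Cov(X,(X-t)^j)>0$. This gives $C,V>0$ for odd $d$, and $C'<0$ for even $d$. The leading terms of $C$ and $V$ are $d\Var(X)(-t)^{d-1}$ and $d^2\Var(X)t^{2d-2}$. The claim for even $d$ follows.

Let $d$ be odd. The function $g_t$ is the orthogonal projection of $f$ onto $\operatorname{span}\{1,(x-t)^d\}$. Differentiating $\ell(t)=\|f-g_t\|^2$ therefore gives \eqref{eq:ellprime}.

The polynomial $\ell V=\Var(X)V-C^2$ is the determinant of the covariance matrix of $X$ and $(X-t)^d$. It does not change if the terms of degree at most one in $X$ are removed from $(X-t)^d$. So its degree is at most $2d-4$. Thus the rational function $\ell$ satisfies $\ell=O(t^{-2})$ and $\ell'=O(|t|^{-3})$ at infinity. Consequently, the polynomial $CV'-2C'V=\ell'V^2/C$ has degree at most $3d-6$. If it is non-zero, then $\#\cZ\le3d-6$. If it is zero, then $\ell\equiv0$ and $\cZ=\emptyset$.
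\end{proof}

\subsection{Neurons with zero slope}

\begin{lemma}\label{lem:zero}
Let $\theta$ be critical with $\cL(\theta)>0$.
\begin{enumerate}
\item If $w_i=0$, then $v_ib_i=0$.
\item If $v_iw_i=0$ for some $i$, then $\theta$ is a saddle point.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $r=f-\cN^\theta$. By \eqref{eq:crit} we have $\ip{\cN^\theta}{r}=0$, and so
\[
\partial_wR_r(0,1)=d\ip xr=d\,\cL(\theta)>0=R_r(0,1).
\]
If $w_i=0$, then $0=v_i\partial_wR_r(0,b_i)=d\,v_ib_i^{d-1}\cL(\theta)$. This proves (i). The display also shows that $R_r$ takes both signs.

For (ii) it suffices to show that $\theta$ is not a local minimum point. Suppose first that $v_i=0$. An arbitrarily small change of $(w_i,b_i)$ makes $R_r(w_i,b_i)\ne0$ and does not change the realization. So there are non-critical points with loss $\cL(\theta)$ arbitrarily close to $\theta$. This is impossible at a local minimum point.

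Suppose next that $v_i\ne0$. Then $w_i=b_i=0$ by (i). Choose $u$ with $v_iR_r(u)>0$, and replace $(w_i,b_i)$ by $\varepsilon u$. By \eqref{eq:diff}, the loss changes by $-2\varepsilon^dv_iR_r(u)+O(\varepsilon^{2d})$. This is negative for small $\varepsilon>0$.
\end{proof}

\subsection{All critical points with positive loss}

\begin{proposition}\label{prop:crit}
A point $\theta$ is critical with $\cL(\theta)>0$ if and only if it is of constant type, or $d$ is odd and it is of type $t$ for some $t\in\cZ$.
\end{proposition}

\begin{proof}
Let $r=f-\cN^\theta$, and suppose that $\theta$ is critical with positive loss. Theorem~\ref{thm:pivots}(i) with $(m,n)=(1,0)$ gives $\#\Pi^\theta\le1$, and it gives $\Pi_*^\theta=\emptyset$ if $d$ is even.

If $\Pi_*^\theta=\emptyset$, then $v_iw_i=0$ for all $i$, and Lemma~\ref{lem:zero}(i) gives $v_ib_i=0$ for all $i$. Hence $\cN^\theta=c$, and $c=\E X$ because $\ip1r=0$. Then $R_r(1,-p)=C(p)$, so $C$ vanishes on $\Pi^\theta$ by \eqref{eq:crit}. Thus $\theta$ is of constant type.

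If $\Pi_*^\theta=\{t\}$, then $d$ is odd and $\cN^\theta\in\operatorname{span}\{1,(x-t)^d\}$. By \eqref{eq:crit}, $r$ is orthogonal to $1$, $(x-t)^d$, and $(x-t)^{d-1}$. The first two relations give $\cN^\theta=g_t$. The third relation and \eqref{eq:ellprime} give $t\in\cZ$. By Lemma~\ref{lem:zero}(i), $\theta$ is of type $t$.

Conversely, for both types we have $R_r(0,1)=0$. A neuron with $w_i=0=v_ib_i$ then satisfies \eqref{eq:crit} by homogeneity. For the constant type, an active neuron has $v_i=0$ and $R_r(w_i,b_i)=w_i^dC(-b_i/w_i)=0$. For type $t$, the form $R_r$ has a multiple zero at $[1:-t]$ by \eqref{eq:ellprime}. So \eqref{eq:crit} holds in both cases. The loss is $\Var X>0$ or $\ell(t)>0$, respectively.
\end{proof}

\section{Classification of critical points for affine targets}\label{sec:class}

Points of constant type are saddle points by Lemma~\ref{lem:zero}. A point of type $t$ with no zero slopes arises by splitting a single neuron. When the residual has a definite curvature at that neuron, the type of such a point is known to depend on the signs of the parts; see \cite{FA} and \cite[Theorem~1]{DLS}, and see \cite[Section~5]{IMS} for $d=3$.

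The new ingredient is Lemma~\ref{lem:curv}, which shows that the curvature in the pivot direction never vanishes and always has the same sign. The full inner Hessian of \cite{DLS} is singular here, by homogeneity, so we prove the sign rule directly. In the first three subsections $d$ is odd. The slope of neuron $i$ then has the sign of $v_iw_i$.

\subsection{Curvature of the residual}

\begin{lemma}\label{lem:curv}
Let $t\in\cZ$ and $Q(s)=\ip{f-g_t}{(x-s)^d}$. Then $Q(t)=Q'(t)=0<Q''(t)$.
\end{lemma}

\begin{proof}
Let $r=f-g_t\in\cT_{1,1}$, so that $Q(s)=R_r(1,-s)$. The form $R_r$ has a zero at $[0:1]$ and a multiple zero at $[1:-t]$. Lemmas~\ref{lem:sylv} and~\ref{lem:vd} give $Z(R_r)\le3$. So $t$ is the only real zero of $Q$, and it is exactly double. The leading term of $Q$ is $d\ip xr s^{d-1}=d\,\ell(t)s^{d-1}$. Hence $Q\ge0$ and $Q''(t)>0$.
\end{proof}

\subsection{Saddle points via descent directions}

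\begin{lemma}\label{lem:saddle}
Let $\theta$ be of type $t\in\cZ$. Then $\eta^\theta\ge1$. If $\eta^\theta>1$, or if $t$ is not a local minimum point of $\ell$, then $\theta$ is a saddle point.
\end{lemma}

\begin{proof}
The slopes $a_i$ sum to $C(t)/V(t)>0$, so $\eta^\theta\ge1$.

Let $\eta^\theta>1$. If some slope is zero, Lemma~\ref{lem:zero} applies. Otherwise we may assume $a_1,a_2>0$. Change $b_1$ and $b_2$ so that the two pivots become $t+\varepsilon a_2$ and $t-\varepsilon a_1$. The realization changes by $O(\varepsilon^2)$. By \eqref{eq:diff} and Lemma~\ref{lem:curv}, the loss changes by
\[
-2a_1Q(t+\varepsilon a_2)-2a_2Q(t-\varepsilon a_1)+O(\varepsilon^4)
=-a_1a_2(a_1+a_2)Q''(t)\varepsilon^2+O(\varepsilon^3).
\]
This is negative for small $\varepsilon>0$.

Finally, every $g_s$ is realized by a point which tends to $\theta$ as $s\to t$: move all pivots to $s$, multiply the outer weights by a common factor, and adjust $c$. So if $\theta$ is a local minimum point of $\cL$, then $t$ is one of $\ell$.
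\end{proof}

\subsection{Non-global local minima}

\begin{lemma}\label{lem:cs}
Let $a_1>0$, let $a_i<0$ for $2\le i\le\fh$, and let $S=\sum_ia_i>0$. If $\delta\in\R^{\fh}$ satisfies $\sum_ia_i\delta_i=0$, then
\[
\sum_ia_i\delta_i^2\le-\frac{S}{2a_1}\sum_i|a_i|\delta_i^2 .
\]
\end{lemma}

\begin{proof}
Let $T=\sum_{i\ge2}|a_i|\delta_i^2$. The Cauchy--Schwarz inequality gives $a_1^2\delta_1^2\le(a_1-S)T$. Hence $\sum_ia_i\delta_i^2\le-ST/a_1$ and $\sum_i|a_i|\delta_i^2\le2T$.
\end{proof}

\begin{lemma}\label{lem:min}
Let $t\in\cZ$, $\cN^\theta=g_t$, and $\eta^\theta=1$. Then $\theta$ is of type $t$. If $t$ is a local minimum point of $\ell$, then $\theta$ is a local minimum point of $\cL$.
\end{lemma}

\begin{proof}
The slopes have a positive sum. After relabeling, $a_1>0$ and all other slopes are negative. In particular, every neuron has a pivot $p_i$. Since $d\ge3$, comparing the coefficients of $(x-t)^{d-1}$ and $(x-t)^{d-2}$ in $\cN^\theta=g_t$ gives
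\[
\sum_ia_i(p_i-t)=\sum_ia_i(p_i-t)^2=0 .
\]
By Lemma~\ref{lem:cs}, all $p_i$ equal $t$. So $\theta$ is of type $t$.

Now let $\theta'$ be close to $\theta$, with slopes $a_i'$, pivots $p_i'$, and outer bias $c'$. Put
\[
S=\sum_ia_i',\qquad s=\frac1S\sum_ia_i'p_i',\qquad \delta_i=p_i'-s,\qquad \tilde r=f-c'-S(x-s)^d .
\]
As $\theta'\to\theta$, we have $s\to t$, $\delta\to0$, and $\tilde r\to f-g_t$. Since $\sum_ia_i'\delta_i=0$, the binomial theorem gives $f-\cN^{\theta'}=\tilde r-E$ with
\[
E=\binom d2\Bigl(\sum_ia_i'\delta_i^2\Bigr)(x-s)^{d-2}+O(|\delta|^3)
\]
in $L^2(\mu)$, uniformly for $\theta'$ near $\theta$. Moreover, $\|\tilde r\|^2\ge\ell(s)$ by the definition of $\ell$. Therefore
\[
\cL(\theta')\ge\|\tilde r\|^2-2\ip{\tilde r}{E}
\ge\ell(s)-d(d-1)\ip{\tilde r}{(x-s)^{d-2}}\sum_ia_i'\delta_i^2-O(|\delta|^3).
\]
The factor $d(d-1)\ip{\tilde r}{(x-s)^{d-2}}$ tends to $Q''(t)>0$. By Lemma~\ref{lem:cs}, there is $\kappa>0$ such that $\sum_ia_i'\delta_i^2\le-\kappa|\delta|^2$ for all $\theta'$ near $\theta$. Hence $\cL(\theta')\ge\ell(s)$ near $\theta$. If $t$ is a local minimum point of $\ell$, then also $\ell(s)\ge\ell(t)=\cL(\theta)$ near $\theta$.
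\end{proof}

\subsection{Complete classification}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
There are no local maximum points by Lemma~\ref{lem:grad}. As in \cite[Lemma~3.6]{IMS}, the one-neuron realizations $\frac jd[(1+x/j)^d-1]$ converge to $x$ as $j\to\infty$. This proves (i). In particular, the global minimum points are the points with zero loss.

The first claim of (ii) follows from Theorem~\ref{thm:pivots}(i). For the equivalence it remains to show that $\cL(\theta)=0$ and $\#\supp\mu>d$ imply $\#\Pi_*^\theta\ge d$. In this case $\cN^\theta=\id$ as a polynomial. So $x=\text{const}+\sum_{p\in\Pi_*^\theta}a_p(x-p)^d$, where not all $a_p$ vanish. Differentiating twice gives a non-trivial linear relation among the $(x-p)^{d-2}$. This requires at least $d$ distinct shifts.

By Proposition~\ref{prop:crit}, the critical points which are not global minimum points are those of constant type and, for odd $d$, those of type $t\in\cZ$. The former are saddle points by Lemma~\ref{lem:zero}(ii). This proves (iii). The latter are classified by Lemmas~\ref{lem:saddle} and~\ref{lem:min}. Together with Lemma~\ref{lem:profile}, this proves (iv) and (v).
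\end{proof}

\section{Counting critical realizations for odd degrees}\label{sec:count}

In this section $d\ge3$ is odd. We treat uniform, Gaussian, and finitely supported inputs in turn, and then deduce Theorem~\ref{thm:count}. We use the squared correlation
\[
\rho(t)=\frac{C(t)^2}{V(t)\Var X}=1-\frac{\ell(t)}{\Var X}.
\]
By Lemma~\ref{lem:sylv}, $f-g_t$ has at most three real zeros. Together with Lemma~\ref{lem:profile}, this shows that
\begin{equation}\label{eq:rho}
\#\supp\mu\ge4\quad\Longrightarrow\quad 0<\rho<1\quad\text{and}\quad\lim_{|t|\to\infty}\rho(t)=1 .
\end{equation}
In that case $\cZ$ is the set of all critical points of $\rho$. If $\mu$ is symmetric about $0$, then $\rho$ is even.

\subsection{Uniform inputs}

\begin{proposition}\label{prop:unif}
Let $\mu$ be uniform on $[-1,1]$. Then $\rho$ has exactly three critical points: a strict local maximum at $0$ and strict local minima at two points $\pm\tau$.
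\end{proposition}

\begin{proof}
\emph{Step 1: Existence.} We have $\E X^j=1/(j+1)$ for even $j$. Hence
\begin{equation}\label{eq:taylor}
C(t)=\frac1{d+2}+\frac{d-1}2t^2+O(t^4),\qquad V(t)=\frac1{2d+1}+(d-1)t^2+O(t^4),
\end{equation}
and $\rho(t)=\rho(0)[1-(d-1)^2t^2+O(t^4)]$. So $0$ is a strict local maximum point. By \eqref{eq:rho}, $\rho$ attains its global minimum at points $\pm\tau\ne0$. These are strict local minima, since $\rho$ is rational and not constant. It remains to show that there are at most three critical points.

\emph{Step 2: There is no critical point with $|t|\ge1$.} By symmetry, suppose that $t\le-1$ is critical. Then $r=f-g_t$ is orthogonal to $1$, $(x-t)^{d-1}$, and $(x-t)^d$. It is strictly concave on $[-1,1]$ and has mean zero. So $\{x\in[-1,1]\colon r(x)\ge0\}=[x_1,x_2]$ with $x_1<x_2$. Choose $\kappa>0$ and $\kappa'\in\R$ such that
\[
\psi(x)=\kappa(x-t)^{d-1}-(x-t)^d-\kappa'
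\]
vanishes at $x_1$ and $x_2$. On $[t,\infty)$ the function $\psi$ first increases strictly and then decreases strictly. Hence $\psi r>0$ on $[-1,1]\setminus\{x_1,x_2\}$. This contradicts $\ip\psi r=0$.

\emph{Step 3: There are at most three critical points in $(-1,1)$.} Substitute $z=(1+t)/(1-t)\in(0,\infty)$. The variable $Y=(X-t)/(1-t)$ is uniform on $[-z,1]$, and $\rho(t)$ is the squared correlation of $Y$ and $Y^d$. Integration gives
\[
\Var Y=\frac{(1+z)^2}{12},\qquad
\Cov(Y,Y^d)=\frac{A}{2(d+1)(d+2)(1+z)},
\]
\[
\Var(Y^d)=\frac{B}{(2d+1)(d+1)^2(1+z)^2},
\]
where
\begin{align*}
A&=d(1+z^{d+2})+(d+2)(z+z^{d+1}),\\
B&=d^2(1+z^{2d+2})+(d+1)^2(z+z^{2d+1})+2(2d+1)z^{d+1}.
\end{align*}
Thus $\rho$ is a constant multiple of $A^2/((1+z)^2B)$. Its critical points correspond to the positive zeros of $W=2[(1+z)A'-A]B-(1+z)AB'$. Here
\begin{align*}
(1+z)A'-A&=2+(d+1)(d+2)z^d+2d(d+2)z^{d+1}+d(d+1)z^{d+2},\\
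B'&=(d+1)\bigl[d+1+2(2d+1)z^d+(d+1)(2d+1)z^{2d}+2d^2z^{2d+1}\bigr].
\end{align*}
Multiplying out and grouping by powers of $z^d$ yields
\begin{equation}\label{eq:W}
W(z)=-H_0(z)+z^dH_1(z)-z^{2d+3}H_1(1/z)+z^{3d+3}H_0(1/z),
\end{equation}
where
\begin{align*}
H_0(z)&=d(d-1)^2+2(d-1)(d+1)^2z+(d+1)^2(d+2)z^2,\\
H_1(z)&=2d(d-1)(d+1)^2+3(2d^4+3d^3-2d^2+3d+2)z\\
&\qquad+6(d-1)(d+1)^3z^2+d(d+1)^2(2d+1)z^3 .
\end{align*}
All coefficients of $H_0$ and $H_1$ are positive. The four summands in \eqref{eq:W} have exponents in $[0,2]$, $[d,d+3]$, $[2d,2d+3]$, and $[3d+1,3d+3]$. These ranges are disjoint, except that for $d=3$ the two terms with exponent $6$ cancel. So the coefficients of $W$ change sign exactly three times. By Descartes' rule of signs, $W$ has at most three positive zeros.
\end{proof}

For $d=3$, formula \eqref{eq:W} reads $W(z)=4(1+z)^9(z-1)(3z^2-8z+3)$. This gives $\tau=1/\sqrt7$.

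\subsection{Gaussian inputs}

\begin{proposition}\label{prop:gauss}
The conclusion of Proposition~\ref{prop:unif} also holds if $\mu$ is the standard Gaussian distribution.
\end{proposition}

\begin{proof}
\emph{Step 1: Differential equations.} Let $M_j(t)=\E(X+t)^j$. Gaussian integration by parts and symmetry give $M_j''+tM_j'=jM_j$, $C=dM_{d-1}$, and $V=M_{2d}-M_d^2$. Hence, for all $j\ge0$,
\begin{equation}\label{eq:ode}
C^{(j+2)}+tC^{(j+1)}=(d-1-j)C^{(j)},\qquad V''+tV'=2dV-2C^2 .
\end{equation}
The Hermite expansion $\Var p(X)=\sum_{j\ge1}(\E p^{(j)}(X))^2/j!$ of a polynomial $p$ gives
\begin{equation}\label{eq:hermite}
V=\sum_{j\ge0}\frac{(C^{(j)})^2}{(j+1)!}.
\end{equation}
Put $y=C'/C$, $z=V'/V$, $\gamma=\rho'/\rho=2y-z$, and $h=y^2+\rho-1$. By \eqref{eq:ode},
\[
y'=d-1-y^2-ty,\qquad z'=2d-2\rho-z^2-tz .
\]
It follows that $\gamma'+(t+2y+z)\gamma=2h$. Therefore
\begin{equation}\label{eq:G}
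G=e^{t^2/2}C^2V\gamma\qquad\text{satisfies}\qquad G'=2e^{t^2/2}C^2Vh .
\end{equation}

\emph{Step 2: If $t>0$, $h(t)=0$, and $G(t)\ge0$, then $h'(t)>0$.} The non-constant polynomial $C$ has non-negative coefficients. So $y(t)>0$, and all $C^{(j)}(t)$ are non-negative. Since $h'=2yy'+\rho\gamma$, it suffices to show that $y'(t)>0$.

Suppose that $y'(t)\le0$. At $t$ we have $y^2=1-\rho<1$, so $d-1\le y^2+ty\le1+t$. Thus $t\ge d-2$. For $j\ge1$, \eqref{eq:ode} gives $tC^{(j+1)}\le(d-2)C^{(j)}$. Hence $0\le C^{(j)}\le C'$ at $t$ for all $j\ge1$. Now \eqref{eq:hermite} gives the contradiction
\[
y^2=1-\rho\le\frac{V-C^2}{C^2}\le y^2\sum_{j\ge1}\frac1{(j+1)!}<y^2 .
\]

\emph{Step 3: The sign of $\rho'$.} We have $G(0)=0$ and $h(0)=\rho(0)-1<0$. So $G<0$ immediately to the right of $0$. By \eqref{eq:rho}, $G$ has a smallest positive zero $\tau$, and $h(\tau)\ge0$ by \eqref{eq:G}.

If $h(\tau)=0$, then Step~2 shows that $h<0$ immediately to the left of $\tau$. Then $G$ decreases to $0$ there, which contradicts $G<0$ on $(0,\tau)$. So $h(\tau)>0$.

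If $h$ had a smallest zero $t_1>\tau$, then $G(t_1)>0$ by \eqref{eq:G}, and $h'(t_1)>0$ by Step~2. This is incompatible with $h>0$ on $[\tau,t_1)$. Hence $h$ and $G$ are positive on $(\tau,\infty)$. We conclude that $\rho'<0$ on $(0,\tau)$ and $\rho'>0$ on $(\tau,\infty)$. The claim follows because $\rho$ is even.
\end{proof}

\subsection{Input distributions with many local minima}

\begin{proposition}\label{prop:many}
Let $M\in\N$. For every sufficiently large odd $d$ there is a finitely supported $\mu$ for which $\cZ$ contains at least $M$ local minimum points of $\ell$.
\end{proposition}

\begin{proof}
Fix distinct $\lambda_0,\dots,\lambda_{2M}\in(2,4)$. By the Vandermonde determinant, there are $\kappa_j\in\R$ such that $F(s)=\sum_j\kappa_je^{-\lambda_js}$ satisfies $F(i)=(-1)^{i+1}$ for $i=0,\dots,2M$. For $\varepsilon>0$ put $\alpha_j=\frac\varepsilon2\max\{\kappa_j,0\}$ and $\beta_j=\varepsilon\max\{-\kappa_j,0\}$. Then
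\[
\Psi(s)=\frac{\bigl(1+\sum_j\alpha_je^{-\lambda_js}\bigr)^2}{1+\sum_j\beta_je^{-\lambda_js}}=1+\varepsilon F(s)+O(\varepsilon^2).
\]
Fix $\varepsilon$ so small that $\Psi(i)>\Psi(i\pm1)$ for $i=1,3,\dots,2M-1$.

Let $x_j=1/(1-\lambda_j)\in(-1,-\frac13)$ and $y_j=2/(2-\lambda_j)<-1$. Define
\[
\nu=4^d\delta_0+\delta_1+\sum_j\alpha_j|x_j|^{-d-1}\delta_{x_j}+\sum_j\beta_j|y_j|^{-2d}\delta_{y_j},
\]
and let $S_d=\nu(\R)\ge4^d$ and $\mu=\nu/S_d$.

Fix $s$, put $t=-s/d$, and let $d\to\infty$ through odd integers. For $x\ne0$ we have $(x-t)^d/x^d\to e^{s/x}$, and also $4^d|t|^d\to0$. Hence $\int(x-t)^d\,\mathrm d\nu=O(1)$, while $\int x\,\mathrm d\nu=O(3^d)$. So the products of means contribute $o(1)$ to $S_dC(t)$ and $S_dV(t)$. We obtain
\begin{align*}
S_dC(t)&=\int x(x-t)^d\,\mathrm d\nu+o(1)\ \longrightarrow\ e^s+\sum_j\alpha_je^{s/x_j},\\
S_dV(t)&=\int(x-t)^{2d}\,\mathrm d\nu+o(1)\ \longrightarrow\ e^{2s}+\sum_j\beta_je^{2s/y_j}.
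\end{align*}
Therefore $S_dC(t)^2/V(t)\to\Psi(s)$.

For large $d$ it follows that $\ell(-i/d)<\ell(-(i\pm1)/d)$ for $i=1,3,\dots,2M-1$. So $\ell$ has a local minimum point in each of the $M$ disjoint intervals $(-(i+1)/d,-(i-1)/d)$. Since $F$ changes sign, at least two $\kappa_j$ are non-zero, and thus $\#\supp\mu\ge4$. By \eqref{eq:rho}, these local minimum points lie in $\cZ$.
\end{proof}

\subsection{Conclusion of the count}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Replacing $X$ by $\xi+\sigma X$ with $\sigma>0$ replaces $\rho(t)$ by $\rho((t-\xi)/\sigma)$. Hence (i) follows from Propositions~\ref{prop:unif} and~\ref{prop:gauss} and Theorem~\ref{thm:class}(iv). The formulas for $g_\xi$ and $\ell(\xi)$ follow from \eqref{eq:g} and \eqref{eq:taylor}. The formula for $\tau$ follows from Step~3 in the proof of Proposition~\ref{prop:unif}.

At every width, each $g_t$ is realized by a point with $\eta^\theta=1$. Indeed, take all pivots equal to $t$, one slope equal to $C(t)/V(t)+\fh-1$, and the other slopes equal to $-1$. So (ii) follows from Proposition~\ref{prop:many} and Theorem~\ref{thm:class}(iv).
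\end{proof}

\begin{remark}
An odd degree alone does not force non-global local minimizers. For $d=3$ and the Laplace density $\frac12e^{-|x|}$, we have $C(t)=24+6t^2$ and $V(t)=720+324t^2+18t^4$. Hence
\[
\ell(t)=\frac{48+20t^2}{40+18t^2+t^4},
\]
which is strictly decreasing in $t^2$. By Theorem~\ref{thm:class}(iv), every local minimum point is then global, at every width.
\end{remark}

\end{document}
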